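# INFINITE MEMORY FROM SPARSE SMOOTHNESS: WHAT DILATION DOES TO AN AUTOREGRESSIVE MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dilated convolutional networks are often run autoregressively, with each output becoming part of the next input. Okumoto & Suzuki (2022) showed that they learn functions of *sparse smoothness*, whose few important inputs may lie far in the past, as fast as functions whose important inputs come first. We ask whether such a function, fed its own noisy output, can remember its prompt forever. It can. We construct a sum of pairwise sinusoids that reads only $(\log N)^{O(1)}$ of its last $N$ inputs and yet stores a real number forever under nondegenerate noise. Its dependence on lags beyond $N$ is $N^{-1/2}(\log N)^{O(1)}$, which is optimal up to the logarithm. Moving the same inputs closer to the present destroys the memory. The earlier examples of positive chains with several stationary laws that we know of use every lag. As a consequence, sparse smoothness permits almost parametric regression rates while the long-run mean of the generated sequence has no uniformly consistent estimator.

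## 1 INTRODUCTION

Dilated convolutional neural networks (CNNs) are a standard tool for long sequences. In WaveNet (van den Oord et al., 2016), the network predicts the next sample from a long history, a sample is drawn, and the procedure is repeated. Dilation lets a small network reach very distant inputs.

Okumoto & Suzuki (2022) gave a statistical account of this ability. They assign a smoothness $a_i$ to each coordinate of an infinite dimensional input, with a large $a_i$ marking an unimportant coordinate. If $a_i$ grows polynomially, an ordinary CNN attains a dimension-free rate. If $a$ grows polynomially only after sorting, and $a_i=\Omega(\log i)$, a dilated CNN attains the same rate. Thus, for regression, it hardly matters where the important inputs are.

In this study we ask whether it matters for generation: **can a function of sparse smoothness remember its prompt forever?** There is good reason to expect not. Such a function is determined to accuracy $\epsilon$ by $(\log(1/\epsilon))^{O(1)}$ inputs. The known way to protect information from noise in a single sequence is to take majorities over ever larger sets of past symbols, and sparsity forbids this. Our contributions are as follows.

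1. We construct a function of sparse mixed smoothness that remembers a real number forever (Theorem 5). It has only pairwise interactions, on polylogarithmically many lags. Sorting its inputs by importance removes the memory, so dilation is the cause.
2. We show that two dilated CNNs of polylogarithmic size can agree to accuracy $\epsilon$ and still generate opposite long-run behavior. The long-run mean cannot be learned uniformly over the class (Corollary 6).

Table 1: Continuous, uniformly positive chains with several stationary laws.

| | Bramson & Kalikow (1993) | Berger et al. (2018) | This work |
|---|---|---|---|
| Alphabet | 2 symbols | 4 symbols | circle |
| Lags used among the first $N$ | $N$ | $N$ | $(\log N)^{O(1)}$ |
| Interactions | growing majorities | growing majorities | pairs |
| Dependence beyond lag $N$ | $\gtrsim 1/\log N$ | $O(N^{-1/2+\epsilon})$ | $N^{-1/2}(\log N)^{O(1)}$ |
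| Information shown to persist | a sign | a sign | a real number |

## 2 PROBLEM SETTING AND NOTATIONS

### 2.1 Sparse smoothness

Let $\mathbb T=\mathbb R/\mathbb Z$, identified with $[0,1)$. Let $f:\mathbb T^\infty\to\mathbb R$ be continuous, and let $s$ be a finitely supported sequence of nonnegative integers. Write $\delta_s(f)$ for the part of the Fourier series of $f$ with frequencies $\lfloor2^{s_i-1}\rfloor\le|l_i|<2^{s_i}$.

**Definition 1.** For a positive sequence $a$, let $\|f\|_a=\sum_s2^{\langle a,s\rangle}\|\delta_s(f)\|_\infty$ and $U_a=\{f:\|f\|_a\le1\}$.

This is the unit ball of the mixed smooth space $\mathcal F^\gamma_{\infty,1}$ of Okumoto & Suzuki (2022). It lies in the unit ball of each of their spaces $\mathcal F^\gamma_{p,\theta}$ with the same $a$, mixed or anisotropic.

**Definition 2.** Let $q>0$. The smoothness $a$ is *ordered* if $a_i=\Omega(i^q)$. It is *sparse* if its $k$-th smallest entry is at least $k^q$ for all $k$, and $a_i=\Omega(\log i)$.

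These are the growth conditions in their Assumptions 8 and 12. In both cases, if $a_1$ is the unique smallest entry, their Theorems 10 and 14 give squared regression error $n^{-2a_1/(2a_1+1)}$ on $U_a$, up to logarithms.

### 2.2 Autoregression with infinite dimensional input

We use the regression response as the next increment of the input sequence:
$$X_{t+1}=X_t+f(X_t,X_{t-1},\dots)+\sigma\xi_{t+1}\pmod 1,\tag{1}$$
where the $\xi_t$ are independent standard normal variables. We call $(X_0,X_{-1},\dots)$ the *prompt* and $(X_t)_{t\ge1}$ the *roll-out*. A *stationary law* is the law of a two-sided stationary sequence with these transitions.

**Definition 3.** The function $f$ has *infinite memory* if the roll-outs from some two prompts have mutually singular laws.

The transition density in (1) is bounded above and away from zero, uniformly in the past. Hence, by Doeblin's theorem, a function of finitely many inputs has a unique stationary law.

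## 3 RELATION TO EXISTING WORK

Processes such as (1) are called chains with complete connections, and their stationary laws are called $g$-measures. For positive kernels on finite alphabets, Johansson & Öberg (2003) proved uniqueness when the dependence on lags beyond $N$ is square summable. Berger et al. (2023) allow a small constant times $N^{-1/2}$.

Bramson & Kalikow (1993) gave the first example of nonuniqueness. Berger et al. (2018) showed that the exponent $1/2$ is critical. Further examples are due to Hulse (2006) and Dias & Friedli (2016). All of these aggregate long blocks of the past. What is new here is that the critical exponent is reached with polylogarithmically many lags and pair interactions, and that a continuous symmetry is broken.

Long-range rotator models break rotation symmetry in equilibrium (Fröhlich et al., 1978), but their interactions are two-sided. The closest causal model we know is the self-attracting diffusion on the circle of Benaïm et al. (2002). It is attracted to the unweighted average of its whole history, so the influence of the remote past does not decay. Each scale of our construction is a fading-memory version of their mechanism.

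Induction over scales is familiar from Dyson (1969) and from the examples above. We also use correctors from averaging theory (Kushner, 1984), slow rotations from proofs of the Mermin–Wagner theorem (Pfister, 1981), and random sampling of a convolution kernel (Alon & Roichman, 1994).

Takakura & Suzuki (2023) extended the theory of sparse smoothness to Transformers. As in Okumoto & Suzuki (2022), outputs are not fed back as inputs.

## 4 DEFINITION OF A DILATED CONVOLUTIONAL NEURAL NETWORK

We use Definition 4 of Okumoto & Suzuki (2022). A dilated CNN applies linear convolutions of width $3$ with dilations $1,3,9,\dots$, followed by a fully connected ReLU network. We need two facts, and only for Corollary 6.

- Any $k$ of the first $3^L$ coordinates can be extracted by $L$ convolutional layers with $k$ channels (their Lemma 22).
- On $[-1,1]$, the function $\sin2\pi x$ can be approximated uniformly within $\epsilon$ by a ReLU network with $O(\log^2(1/\epsilon))$ parameters (Perekrestenko et al., 2018, Theorem 4.1).

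## 5 MEMORY OF γ-SMOOTH FUNCTIONS

### 5.1 Smoothness with polynomial order increase

The following is the known square-summability argument (Johansson & Öberg, 2003; Gallesco et al., 2018), restated for $U_a$.

**Proposition 4.** *If $f\in U_a$ and $a_i\ge\frac12\log_2i-O(1)$, then $f$ does not have infinite memory for any $\sigma>0$. In particular, this holds for ordered smoothness.*

### 5.2 Smoothness with sparsity

Our main result shows that sparsity does not lower this threshold beyond a $\log\log$ term.

**Theorem 5 (Infinite memory under sparse smoothness).** *There are absolute constants $K,q>0$ with the following property. Fix any $a_1\ge1$. For every sufficiently small $\sigma>0$, there are numbers $a_i>a_1$ and $c_i\ge0$ $(i\ge2)$ such that*
$$f(x)=\sum_{i\ge2}c_i\sin2\pi(x_i-x_1)$$
*satisfies the following.*

1. *For every $N\ge3$, at most $(\log N)^K$ of $c_2,\dots,c_N$ are nonzero.*
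2. *We have $f\in U_a$, the smoothness $a$ is sparse with exponent $q$, and*
$$a_i\ge\tfrac12\log_2i-K\log_2\log i\qquad(i\ge3).$$
3. *There are a prompt $x$ and a number $r\ge0.9$ such that, for every $\phi\in\mathbb T$, the roll-out from $(x_i+\phi)_{i\ge1}$ satisfies*
$$\frac1n\sum_{t=1}^ne^{2\pi\mathrm iX_t}\longrightarrow re^{2\pi\mathrm i\phi}\qquad\text{almost surely.}$$

Thus $\phi$ can be recovered exactly from any tail of the roll-out.

Now permute the inputs of $f$ so that $a$ is nondecreasing. The resulting function has ordered smoothness, so by Proposition 4 it does not have infinite memory. The two functions differ only in the positions of their inputs.

The mechanism is as follows. A finite-range version of $f$ has a slowly varying phase, which diffuses with some coefficient $D$. A force slightly stronger than $\sqrt D$ locks this phase. We use such a force to attract the process to an average of its past over a window somewhat longer than $1/D$. The direction of that average is a new phase, with a much smaller diffusion coefficient, and we repeat. The relative losses at scale $j$ are $O(j^{-2})$, and $j^{O(1)}$ sampled lags suffice to compute the average.

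### 5.3 Consequences for approximation and estimation

**Corollary 6.** *Let $f,a,\sigma$ be as in Theorem 5.*

1. *For every small $\epsilon>0$, there are dilated CNNs $g^+,g^-$ with $(\log(1/\epsilon))^{O(1)}$ parameters and $\|g^\pm-f\|_\infty\le\epsilon$ such that, from every prompt, the roll-out of $g^\pm$ satisfies*
$$\pm\,\mathrm E\cos2\pi X_t\ge0.8\qquad\text{for all }t\ge\epsilon^{-2}(\log(1/\epsilon))^{O(1)}.$$
2. *For $g\in U_a$ depending on finitely many inputs, let $\Phi(g)$ be the stationary mean of $\cos2\pi X_t$. For every $n$, every estimator based on $n$ independent pairs $(X,g(X)+\sigma\xi)$, under any fixed input distribution, satisfies*
$$\sup_g\mathrm E|\hat\Phi-\Phi(g)|\ge0.9.$$

Since $a_1$ is arbitrary, the regression rate on this same class can be as close to $1/n$ as we wish. The proofs are in the appendix.

## 6 CONCLUSION

Moving a few important inputs into the distant past leaves the regression rate unchanged, but it can give a noisy generator infinite memory. Our construction uses the circular alphabet, the residual update (1) and small noise. Its sparsity exponent $q$ is a small constant. We do not know whether infinite memory is possible for every $q$, and in particular for $q>1$, where the anisotropic regression rate is also polynomial.

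---

# APPENDIX

## A NOTATION AND PRELIMINARIES

Put $H_t=2\pi X_t$, $u_t=e^{\mathrm iH_t}$ and $\varsigma=2\pi\sigma$. A *system* is a nonnegative vector $J=(J_0,\dots,J_\ell)$. A *field* $h_t\in\mathbb C$ is a function of the path up to time $t$. The system evolves in this field by
$$H_{t+1}=H_t+\varsigma\Big\{\operatorname{Im}\Big[\bar u_t\Big(\sum_{d\le\ell}J_du_{t-d}+h_t\Big)\Big]+\xi_{t+1}\Big\}.\tag{2}$$
We call the first term in braces the *drift*. For $h=0$, this is (1) with
$$f_J(x)=\sigma\sum_dJ_d\sin2\pi(x_{d+1}-x_1).$$

The *state* is $x_t=(u_t,\dots,u_{t-\ell})$ and its *shape* is $\bar u_tx_t$. The dynamics commutes with simultaneous rotation, or complex conjugation, of the state and the field. In zero field the shape is therefore a Markov chain. We write $I=\varsigma^{-1}+\sum_ddJ_d$, and TV for total variation distance.

**Lemma 7.**

(a) *Suppose two drifts, evaluated on any common path, differ by $g_t$ with $\sum_tg_t^2\le\kappa^2$. Then the path laws have relative entropy at most $\kappa^2/2$, and*
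$$\mathrm{TV}\le\min\{\kappa/2,\ 1-\tfrac12e^{-\kappa^2/2}\}.$$

(b) *Let $F$ be a bounded real function of the first $n$ steps in the field $h_t+\lambda v$, where $v\in\mathbb C$ and $\lambda\in\mathbb R$. Then $|\partial_\lambda^2\mathrm EF|\le2n|v|^2(\mathrm EF^2)^{1/2}$.*

*Proof.* Part (a) follows from the chain rule and the inequalities of Pinsker and Bretagnolle–Huber.

For (b), differentiating the Gaussian likelihood ratio twice gives $\mathrm E[F(S^2-\sum g_t^2)]$, where $S=\sum g_t\xi_{t+1}$ and $|g_t|\le|v|$. The martingale $S^2-\sum g_t^2$ has second moment at most $|v|^4\sum_{t<n}(4t+2)=2n^2|v|^4$. Apply Cauchy–Schwarz. □

Throughout, $\beta$ is a large integer and $\eta=\beta^{-100}$. Constants in $O(\cdot)$ and $\asymp$ are absolute. We write $\tilde O(y)$ for $O(\beta^Cy)$ with an absolute $C$, and call a quantity *negligible* if it is $O(e^{-c\beta})$ with an absolute $c>0$. Let
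$$\mathcal A_b\varphi=\varphi''-b\sin\theta\,\varphi',\qquad\pi_b(\mathrm d\theta)\propto e^{b\cos\theta}\,\mathrm d\theta.$$
The induction hypothesis says that a system has a phase behaving like the diffusion with generator $\frac D2\mathcal A_b$.

**Definition 8.** Let $R,D,\mu>0$, let $T\in\mathbb N$, and put $w=\beta D/(2\mu)$. A *phase* is a measurable map $\vartheta$ from states to $\mathbb R/2\pi\mathbb Z$ with $\vartheta(e^{\mathrm i\alpha}x)=\vartheta(x)+\alpha$. Put
$$\theta_k=\vartheta(x_{kT}),\qquad U_k=\frac1T\sum_{kT<t\le(k+1)T}u_t.$$
A system is *$\beta$-diffusive* with parameters $(R,D,\mu,T)$ if the following hold for some phase.

- **(D0)** $\frac34\le R\le1$, $\ \frac12\le R^2D/\mu^2\le2$, $\ I^2D\le100$, and $\ell\le T\le\eta/D$.
- **(D1)** In zero field, the laws of the shape at time $T$ from any two states have $\mathrm{TV}\le\frac12$.
- **(D2)** In each constant field $wr$ with $0\le r\le2$, from every state and for every periodic $\varphi\in C^3$,
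$$\mathrm E|U_1-Re^{\mathrm i\theta_1}|+\mathrm E|e^{\mathrm i\theta_2}-e^{\mathrm i\theta_1}|\le\eta,$$
$$\Big|\mathrm E\Big[\varphi(\theta_2)-\varphi(\theta_1)-\frac{DT}2\mathcal A_{\beta r}\varphi(\theta_1)\Big]\Big|\le\eta DT\|\varphi\|_{C^3}.$$

By the Markov property, (D2) also holds for all later blocks. By (D0), $w\asymp\beta\sqrt D$.

## B LOCKING THE PHASE WITH A CONSTANT FIELD

**Lemma 9.** *Let $J$ be $\beta$-diffusive with $\beta$ large, and put $\tau=\lceil\beta^3/D\rceil$, so that $w^2\tau\asymp\beta^5$. Consider constant fields $wZ$ with $|Z|\le2$.*

**(L1)** *The laws of the state at time $\tau$ from any two states have $\mathrm{TV}\le e^{-\beta}$.*

*Hence there is a unique stationary law. Let $m(Z)$ be its mean of $u_t$. By symmetry, $m(e^{\mathrm i\alpha}Z)=e^{\mathrm i\alpha}m(Z)$, and $m(r)$ is real for real $r$. Let $V(r)=\lim_nn^{-1}\mathrm E(\sum_{t=1}^n\operatorname{Im}u_t)^2$ under the stationary law for $Z=r$.*

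**(L2)** *Up to negligible errors, $m(r)\ge2r$ on $[0,\frac14]$, and $|m(r)-m(r')|\le\frac12|r-r'|$ on $[\frac18,2]$. On the latter interval, $m=R+O(1/\beta)$, and $m$ has a fixed point $R'$.*

**(L3)** *$V(0)\asymp1/D$, and $V(R')=(1+O(1/\beta))\,R^2D/(\mu wR')^2$.*

*Proof.* By rotation, assume $Z=r\ge0$. Put $b=\beta r$.

**Time averages.** Let $\|g\|_{C^1}=O(1)$ and $\bar g=g-\pi_bg$. A periodic solution of $\mathcal A_b\varphi=\bar g$ is given on $[-\pi,\pi]$ by
$$\varphi'(\theta)=e^{-b\cos\theta}\int_{-\pi}^\theta\bar g(s)e^{b\cos s}\,\mathrm ds+Ce^{-b\cos\theta},\qquad\varphi(0)=0,$$
where $C$ makes $\int\varphi'=0$. The first summand is $O(1)$, because $e^{b\cos s}$ is unimodal and the integral over the whole circle vanishes. The second has constant sign, so its $L^1$ norm is $O(1)$ and its supremum is $O(\sqrt{1+b})$. Using the equation, we get $\|\varphi\|_\infty=O(1)$, $\|\varphi'\|_\infty=O(\beta)$ and $\|\varphi\|_{C^3}=O(\beta^3)$. Summing (D2) gives, from any state,
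$$\mathrm E\sum_{k=1}^n\bar g(\theta_k)=\frac2{DT}\mathrm E[\varphi(\theta_{n+1})-\varphi(\theta_1)]+O(n\eta\beta^3).\tag{3}$$

Let $B(b)=\pi_b\cos$. Then $B(0)=0$, $B'=\operatorname{Var}_{\pi_b}(\cos)>0$ and $B''=O(1)$. Laplace's method gives $1-B(b)=O(1/(1+b))$ and $B'(b)=O(b^{-2})$.

**Proof of (L1).** Apply (3) with $g=1-\cos$ and $n=\lceil\beta/(DT)\rceil$. For any two initial states, there is a common $k\in[2,n]$ at which both processes have $\mathrm E(1-\cos\theta_k)=O(1/(1+b))$.

Removing the field during the block ending at $kT$ costs $O(w\sqrt T)=o(1)$ in TV. By (D1), the shapes at time $kT$ can therefore be coupled to agree with probability at least $0.4$. By Markov's inequality, with probability at least $1/4$ the two states are then $x$ and $e^{\mathrm i\alpha}x$, with $\alpha^2=O(1/(1+b))$.

We remove this rotation slowly. Let $t_1=\lceil1/(D(1+b))\rceil\ge\ell$ and $\alpha_t=\alpha\min\{1,(1-t/t_1)_+\}$. If $u$ starts from $x$, then $e^{\mathrm i\alpha_t}u_t$ starts from $e^{\mathrm i\alpha}x$, and the two have the same state at time $t_1+\ell$. The drift of the rotated process differs from that in (2) by at most $|\alpha|(I/t_1+wr)$. Up to time $t_1+\ell$, the squared differences sum to
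$$O\big(\alpha^2(I^2/t_1+b^2Dt_1)\big)=O(1).$$
By Lemma 7(a), any two initial states thus give $\mathrm{TV}\le1-c$ after time $O(\beta/D)$, for an absolute $c>0$. Iterating proves (L1).

**Proof of (L2).** In the stationary state, (3) and (D2) give $m(r)=RB(\beta r)+O(\beta^{-97})$.

Let $\tilde m(r)=\mathrm E\operatorname{Re}u_\tau$ from a fixed state. It differs negligibly from $m(r)$, and $\tilde m''=O(\beta^5)$ by Lemma 7(b). Taylor's formula with step $\beta^{-51}$, applied to $\tilde m(r)-RB(\beta r)$, gives
$$\tilde m'(r)=R\beta B'(\beta r)+O(\beta^{-46}).$$
For large $\beta$ we have $RB(\beta r)\ge\frac52r$ on $[0,\frac14]$. Since $m(0)=0$, integration gives the first claim.

On $[\frac18,2]$, we have $\tilde m'=O(1/\beta)$ and $m=R+O(1/\beta)$. By (L1), $m$ is a uniform limit of continuous functions, so it has a fixed point there.

**Proof of (L3).** In the stationary state, $V=T\sum_{k\in\mathbb Z}\mathrm E[\operatorname{Im}U_0\operatorname{Im}U_k]$. Put $n=\lceil\tau/T\rceil+1$. By (L1), the terms with $|k|>n$ contribute $O(\tau e^{-\beta})$. Use (D2), and then (3) conditionally on $x_0$ with $\mathcal A_b\varphi=\sin$:
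$$\begin{aligned}V&=2R^2T\,\mathrm E\Big[\sin\theta_0\sum_{k=1}^n\sin\theta_k\Big]+O(\tau\eta)\\&=\frac{4R^2}D\Big\{\mathrm E\big[\sin\theta_0\,(\varphi(\theta_{n+1})-\varphi(\theta_1))\big]+O(\eta\beta^6)\Big\}.\end{aligned}$$
The term containing $\theta_{n+1}$ is $O(\eta)$, by (L1) and $\mathrm E\sin\theta_0=O(\eta)$. By (D2) and (3),
$$-\mathrm E[\sin\theta_0\,\varphi(\theta_1)]=-\pi_b(\varphi\sin)+O(\eta\beta^4)=\pi_b(\varphi'^2)+O(\eta\beta^4).$$
For $b=0$, we have $\pi_b(\varphi'^2)=\frac12$. For $b>0$, with $\Lambda=\frac1{2\pi}\int e^{b\cos\theta}\mathrm d\theta$,
$$\varphi'=b^{-1}(\Lambda^{-1}e^{-b\cos\theta}-1),\qquad\pi_b(\varphi'^2)=b^{-2}(1-\Lambda^{-2}).$$
Substituting $b=\beta R'=2\mu wR'/D$ proves (L3). □

## C ADDING ONE SCALE

**Lemma 10.** *There are absolute constants $A,\beta_*$ with the following property. Let $\beta\ge\beta_*$, and let $J$ be $\beta$-diffusive with $R\ge\frac45$ and $\frac23\le R^2D/\mu^2\le\frac32$. Put*
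$$G=\beta^A,\qquad N=G\tau,\qquad S=\lfloor G^9\log N\rfloor.$$
*There is a probability vector $P$ on $\{0,\dots,\beta N\}$, with at most $S$ atoms, all satisfying $d+1>N/(10S)$, such that $J'=J+wP$ is $\beta'$-diffusive for every integer $\beta'\in[\beta,2\beta]$. Its parameters are the fixed point $R'$ and*
$$D'=\frac{V(R')}{N^2R'^2},\qquad\mu'=\frac1{wNR'},\qquad T'=G^{3/2}\tau.$$

By Lemma 9, these parameters satisfy
$$R'=R+O(1/\beta),\quad\frac{R'^2D'}{\mu'^2}=\frac{R^2D}{\mu^2}+O(1/\beta),\quad D'\asymp\frac1{\beta^5GN},\quad\frac{w'}w\asymp\frac1{\beta^4G}.\tag{4}$$

*Proof.* The exponents hidden in $\tilde O$ will not depend on $A$. We take $A$ large and even, and then $\beta_*$ large. Throughout, $J'$ is run in a constant field $w\zeta$ with $|\zeta|\le G^{-7/8}$.

**Step 1: choosing the lags.** Let $\ell'=\beta N$ and $Q(d)=N^{-1}(1-1/N)^d$ for $0\le d\le\ell'$. The missing mass of $Q$ is negligible. Let $P$ be the empirical law of $S$ independent samples from the normalized $Q$.

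Hoeffding's inequality on a net of $O(\ell'G^4)$ frequencies shows that the Fourier transforms satisfy $\|\hat P-\hat Q\|_\infty\le G^{-4}$ with probability $1-o(1)$. The mean of $P$ is at most $2N$ with probability at least $1/2$. The lower bound on the atoms holds with probability at least $9/10$. Fix a $P$ with all three properties.

For a state $x'$ of $J'$, put $z(x')=\sum_dQ(d)u_{-d}$. Define $\vartheta'=\arg z(x')$, or $\arg u_0$ if $z(x')=0$. The *smoothed process* is $J$ in the field $w(z_t+\zeta)$, where
$$z_0=z(x'_0),\qquad z_t=z_{t-1}+(u_t-z_{t-1})/N.\tag{5}$$
On every path, $|z_t|\le1$ and $z_t-z(x'_t)$ is negligible.

By Plancherel's theorem, the squared drift differences between $J'$ and the smoothed process sum to $O(w^2G^{-8}G^2\tau)$ over $G^2\tau$ steps. Hence their laws over this horizon have $\mathrm{TV}=\tilde O(G^{-3})$. We compute with the smoothed process and transfer the results at this cost.

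**Step 2: averaging.** Divide time into blocks of length $\tau$. In Steps 2–5, the subscript $k$ refers to time $k\tau$, and $\mathrm E_k$ is the conditional expectation at that time. Let $x_k$ be the state of $J$, let $W_k$ be the average of $u$ over the following block, and put $Z_k=z_k+\zeta$.

Write $\mathrm E_x^Z$ for expectation under $J$ in the constant field $wZ$, and define
$$\chi(x,Z)=\sum_{k\ge0}\big(\mathrm E_x^ZW_k-m(Z)\big).$$
By (L1), the terms with $k\ge1$ have negligible sum, so $|\chi|\le3$. By (L1) and Lemma 7(a), replacing $Z$ by $Z'$ changes $\chi$ and $m$ by $\tilde O(|Z-Z'|)$ plus a negligible amount. Put
$$M_k^0=W_k-m(Z_k)+\chi(x_{k+1},Z_k)-\chi(x_k,Z_k).$$
In a constant field, these are martingale differences whose partial sums differ from those of $W_k-m$ by $O(1)$. Consequently $\mathrm E(\operatorname{Im}M_k^0)^2=V(r)/\tau$ in the stationary state for $Z=r$.

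In the smoothed process, $z$ moves by at most $2/G$ in a block. Freezing the field for that block costs $\tilde O(1/G)$ in TV, so $\mathrm E_kM_k^0=\tilde O(1/G)$. Set
$$M_k=M_k^0-\mathrm E_kM_k^0,\qquad y_k=z_k+\chi(x_k,Z_k)/G.$$
Since $z_{k+1}-z_k=(W_k-z_k)/G+O(G^{-2})$, we obtain
$$y_{k+1}=y_k+G^{-1}\big[m(y_k+\zeta)-y_k+M_k\big]+\tilde O(G^{-2}).\tag{6}$$
Here the $M_k=O(1)$ are martingale differences, and the error bound holds on every path.

Suppose that $|Z_k-re^{\mathrm i\psi}|\le\epsilon$, where $r\in[0,2]$ and $\psi$ are known at time $k$, and $\epsilon\ge1/G$. Freezing the field for two blocks and using (L1) gives
$$\mathrm E_k\big[(\operatorname{Im}(e^{-\mathrm i\psi}M_{k+1}))^2\big]=V(r)/\tau+\tilde O(\epsilon).\tag{7}$$

**Step 3: the modulus recovers from any state.** Write $y_k=\rho_ke^{\mathrm i\psi_k}$ and $\rho_*=\beta G^{-1/2}$. If $\rho_k\le2\rho_*$, then (6) and (L2) give
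$$\mathrm E_k[\rho_{k+1}^2-\rho_k^2]\ge G^{-2}\mathrm E_k|M_k|^2-\tilde O(G^{-19/8}).$$
Apply this twice, and use (7) with $r=0$ together with (L3). Whenever $\rho_k\le\rho_*$,
$$\mathrm E_k[\rho_{k+2}^2-\rho_k^2]\ge c\beta^{-3}G^{-2}.$$
By optional stopping, the expected time to exceed $\rho_*$ is $O(\beta^5G)$ blocks from any state. By the Markov property, this happens within $\beta^7G$ blocks except with negligible probability.

Put $M_k^\parallel=\operatorname{Re}(e^{-\mathrm i\psi_k}M_k)$. By Azuma's inequality, outside a negligible event, every sum of at most $G$ consecutive terms $M_k^\parallel/G$ with $k\le G^2$ has modulus at most $\rho_*/20$. Assume this holds. While $\rho_k\le\frac14$, projecting (6) on $e^{\mathrm i\psi_k}$ gives
$$\rho_{k+1}\ge\rho_k+G^{-1}(\rho_k+M_k^\parallel)-\tilde O(G^{-15/8}).$$
So, once above $\rho_*$, the modulus grows by a factor of at least $3/2$ every $G$ blocks until it reaches $\frac14$. While $\rho_k\ge\frac18$,
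$$\rho_{k+1}=\rho_k+G^{-1}\big(m(\rho_k)-\rho_k+M_k^\parallel\big)+\tilde O(G^{-2}+|\zeta|/G).\tag{8}$$
By (L2), up to a negligible error, $m(\rho_k)-\rho_k=-\lambda_k(\rho_k-R')$ with $\lambda_k\in[\frac12,\frac32]$. Summation by parts over successive stretches of $G$ blocks gives, once $\rho_k\ge\frac14$,
$$|\rho_{k+j}-R'|\le e^{-j/(2G)}|\rho_k-R'|+\rho_*.\tag{9}$$
In particular, the modulus stays above $\frac18$. Hence there is $n_0=\tilde O(G)$ such that, from any state and except with negligible probability,
$$|\rho_k-R'|\le G^{-1/3}\qquad(n_0\le k\le G^2).\tag{10}$$

**Step 4: the shape mixes.** Let $\zeta=0$, and run two independent copies from arbitrary states, marking the second with a tilde. One block changes each modulus by $O(1/G)$. Thus, while both moduli exceed $\frac18$ and differ by more than $G^{-3/4}$, their difference cannot change sign. By (8),
$$\mathrm E_k|\rho_{k+1}-\tilde\rho_{k+1}|\le\big(1-\tfrac1{3G}\big)|\rho_k-\tilde\rho_k|.$$
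Except with negligible probability, the moduli therefore come within $G^{-3/4}$ by block $n_0+\beta G$.

At that time rotate the second copy so that $|z-\tilde z|\le2G^{-3/4}$. This does not affect its shape. During the next block, both copies are within TV distance $\tilde O(G^{-3/4})$ of $J$ in the same constant field. By (L1), their $J$-states can be coupled to agree at the end of that block with probability $1-o(1)$.

After $t$ further steps along any common path, (5) gives $|z-\tilde z|\le3G^{-3/4}(1-1/N)^t$. The squared drift differences therefore sum to $O(w^2NG^{-3/2})=\tilde O(G^{-1/2})$. By Lemma 7(a), the entire futures can be coupled to agree with probability $1-o(1)$. After $\ell'$ more steps, the $J'$-states agree too.

Transferring to $J'$, its shape laws at block $n_0+3\beta G$ have $\mathrm{TV}\le\frac12$. By the Markov property,
$$\text{the shape laws of }J'\text{ at block }n_1:=\beta(n_0+3\beta G)=\tilde O(G)\text{ have }\mathrm{TV}\le2^{-\beta}.\tag{11}$$
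This proves (D1).

**Step 5: the new phase diffuses.** Put $n=G^{3/2}$. Call a state of $J'$ *good* if $\big||z(x')|-R'\big|\le2G^{-1/3}$. Start from a good state with phase $\theta$. By (9), except with negligible probability, $\rho_k=R'+O(G^{-1/3})$ for all $k\le G^2$. The vector $m(y+\zeta)$ is parallel to $y+\zeta$, so (6) gives
$$\psi_{k+1}-\psi_k=\frac{1+O(G^{-1/3})}{GR'}\operatorname{Im}(e^{-\mathrm i\psi_k}\zeta)+\frac{\operatorname{Im}(e^{-\mathrm i\psi_k}M_k)}{G\rho_k}+\tilde O(G^{-2}).\tag{12}$$
We stop the martingale term if the bound on $\rho_k$ fails. By Azuma's inequality, except with negligible probability,
$$\psi_k-\theta=\tilde O(G^{-1/2})\ \ (k\le n_1),\qquad\psi_k-\theta=\tilde O(G^{-1/4})\ \ (k\le n_1+n).\tag{13}$$

Let $\Delta_0$ and $\Delta$ be the increments of $\vartheta'$ over the block intervals $[0,n_1]$ and $[n_1,n_1+n]$. Represent them in $(-\pi,\pi)$, replacing the value $\pi$ by $0$. Sum (12), and evaluate the martingale variance by (7) with $r=R'$. The result, valid also for $J'$, is
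$$\mathrm E\Delta^2=D'T'+\tilde O(G^{-5/8}),\qquad\Gamma(\zeta):=\mathrm E\Delta-\frac n{GR'}\operatorname{Im}(e^{-\mathrm i\theta}\zeta)=\tilde O(G^{-1/2}).\tag{14}$$
From now on, expectations refer to $J'$.

Since $D'T'\asymp\beta^{-5}G^{-1/2}$, the bound on $\Gamma$ is not yet sufficient. We improve it by symmetry. At $\zeta=0$, conjugating the initial state changes the sign of $\mathrm E\Delta$. On the other hand, the conditional mean of $\Delta$ at block $n_1$ depends only on the shape. So by (11), conjugation changes $\mathrm E\Delta$ negligibly. Hence $\Gamma(0)$ is negligible.

Along any ray in the $\zeta$-plane, Lemma 7(b) and (14) give
$$|\Gamma''|=O\big(w^2n\tau(\mathrm E\Delta^2)^{1/2}\big)=\tilde O(G^{5/4}).$$
The mean value theorem on $0\le|\zeta|\le G^{-7/8}$ now yields
$$|\Gamma'|=\tilde O\big(G^{-1/2}G^{7/8}+G^{5/4}G^{-7/8}\big)=\tilde O(G^{3/8}).$$
The field $w'r$ in (D2) corresponds to $\zeta=rw'/w=\tilde O(1/G)$. For this value, $\Gamma(\zeta)=\tilde O(G^{-5/8})$. Also $n\zeta/(GR')=\mu'w'rT'=\frac12\beta'rD'T'$. Therefore
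$$\mathrm E\Delta=-\tfrac12D'T'\beta'r\sin\theta+\tilde O(G^{-5/8}).\tag{15}$$

**Step 6: verification of (D2) and (D0).** Start $J'$ from any state. By (10), its state at block $n-n_1$ is good except with probability $\tilde O(G^{-3})$. Apply Step 5 from that time. Outside an event of probability $\tilde O(G^{-3})$, the bounds (13) hold, and the phases in Definition 8 are $\theta_1=\theta+\Delta_0$ and $\theta_2=\theta_1+\Delta$. Taylor's formula then gives
$$\varphi(\theta_2)-\varphi(\theta_1)=\varphi'(\theta)\Delta+\tfrac12\varphi''(\theta)\Delta^2+\tilde O(G^{-3/4})\|\varphi\|_{C^3}.$$
Also $\mathcal A_{\beta'r}\varphi(\theta_1)-\mathcal A_{\beta'r}\varphi(\theta)=\tilde O(G^{-1/2})\|\varphi\|_{C^3}$. By (14) and (15), the error in the second inequality of (D2) is
$$\tilde O(G^{-1/8})\,D'T'\|\varphi\|_{C^3}.$$

By (5), the averages of $u$ and $z$ over $T'$ steps differ by $O(N/T')=O(G^{-1/2})$. With (13), this bounds the left side of the first inequality of (D2) by $\tilde O(G^{-1/4})$. For large $A$, both $\tilde O(G^{-1/8})$ and $\tilde O(G^{-1/4})$ are below $(2\beta)^{-100}$. This proves (D2).

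The first two conditions of (D0) follow from (4) and $|m|\le1$. Clearly $\ell'\le T'$ and $D'T'\le(2\beta)^{-100}$. Finally, $I'\le I+2wN\le3wN$, so
$$I'^2D'\le\frac9{R'^4}\cdot\frac{R'^2D'}{\mu'^2}\le100.\qquad\square$$

## D PROOF OF THEOREM 5

**The induction.** Let $\beta_j=(j+j_0)^2$ for a large absolute constant $j_0$. Start with the empty system $J^{(0)}=0$, and take
$$\ell=0,\quad T=1,\quad\vartheta=H,\quad R=1,\quad D=\varsigma^2,\quad\mu=\varsigma.$$
In the field $wr$, its increment is $-\frac12\varsigma^2\beta_0r\sin H_t+\varsigma\xi_{t+1}$, and its shape is constant. By Taylor's formula, it is $\beta_0$-diffusive for all small $\sigma$.

Apply Lemma 10 repeatedly to obtain $J^{(j+1)}=J^{(j)}+w_jP_j$. Since $\sum_j1/\beta_j$ is small, (4) keeps $R_j\ge0.95$ and $R_j^2D_j/\mu_j^2\in[\frac23,\frac32]$. The induction therefore continues forever, and $m_j(1)\ge0.9$ for every $j$. By (4), $w_{j+1}\le w_j/2$. Thus the functions $f_j=f_{J^{(j)}}$ converge uniformly to a function $f$ of the stated form.

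**Sparsity.** By (4), $N_{j+1}\ge3N_j$, and $N_0\ge\varsigma^{-2}$ is as large as we wish. For small $\sigma$, we therefore have $\log N_j\ge j+j_0$. Hence $\beta_j$, $G_j$, $S_j$ and $w_j^2N_j\asymp\beta_j^5G_j$ are all bounded by an absolute power of $\log N_j$.

Each input index $i=d+1$ used by $P_j$ lies in $[\sqrt{N_j},\,2\beta_jN_j]$. Let $\mathcal I$ be the set of all used indices. Then
$$|\mathcal I\cap[1,N]|\le\sum_{j:\,N_j\le N^2}S_j\le(\log N)^K$$
for a large absolute $K$. This is part 1.

**Smoothness.** Put $2^{a_i}=\sqrt i/(\log i)^K$ for $i\in\mathcal I$, and $a_i=a_1+i-1$ otherwise. The term $\sin2\pi(x_i-x_1)$ lies in a single Fourier block, of weight $2^{a_1+a_i}$. Hence, for an absolute $C$ not depending on $K$,
$$\|f\|_a=2^{a_1}\sum_i2^{a_i}c_i\le\sigma\,2^{a_1+K}\sum_j(\log N_j)^{C-K}\le\tfrac12,$$
provided $K\ge C+2$ and $\sigma$ is small.

For small $\sigma$, every $i\in\mathcal I$ has $a_i\ge\max\{a_1+1,\frac13\log_2i\}$. So the number of entries $a_i\le t$ is at most $1$ for $1\le t<2$, and at most $t+(3t)^K$ for $t\ge2$. Both are at most $t^{1/q}$ for a small absolute $q$. This is part 2.

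**Memory.** Put $f_j^\pm(x)=f_j(x)\mp\sigma w_j\sin2\pi x_1$. This is the system $J^{(j)}$ in the field $\pm w_j$. Let $\nu_j$ be the stationary law of $f_j^+$ on the compact space $\mathbb T^{\mathbb Z}$, and let $\nu$ be a weak subsequential limit.

Since $f_j^+\to f$ uniformly and $f$ is continuous, the transition identity, tested against continuous functions, passes to the limit. Hence $\nu$ is a stationary law of $f$, and $\mathrm E_\nu u_0\ge0.9$.

By Birkhoff's theorem, the forward and backward averages of $u_t$ converge $\nu$-almost surely to the same limit $L$. The backward limit shows that $L$ is a function of the prompt. Also $\mathrm E|L|\ge0.9$. So some prompt has a roll-out whose average converges almost surely to a constant of modulus $r\ge0.9$. Rotating this prompt makes the constant equal to $r$. Rotating it further by $\phi$ proves part 3. □

## E PROOFS OF PROPOSITION 4 AND COROLLARY 6

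*Proof of Proposition 4.* Let $v_k$ be the largest change of $f$ when its first $k$ inputs are fixed. Let $i(s)=\max\operatorname{supp}s$ for $s\ne0$. Then $v_k\le2\sum_{s:\,i(s)>k}\|\delta_s(f)\|_\infty$. By Minkowski's inequality,
$$\Big(\sum_{k\ge1}v_k^2\Big)^{1/2}\le2\sum_{s\ne0}\sqrt{i(s)}\,\|\delta_s(f)\|_\infty\lesssim\|f\|_a.$$
Consider two prompts and a common continuation. The conditional means differ by at most $\frac12$ modulo $1$ at the first step, and by at most $v_k$ at step $k+1$. By Lemma 7(a), the two roll-outs have finite relative entropy, so they are not singular. □

*Proof of Corollary 6.* For part 1, take the least $j$ with $w_j\le\epsilon$. By (4) and Appendix D, the quantities $\epsilon/w_j$, $\epsilon^2\tau_j$ and $\epsilon^2N_j$ are at most $(\log(1/\epsilon))^{O(1)}$. Also $\|f_j^\pm-f\|_\infty\le3\sigma w_j\le\epsilon/2$.

The function $f_j^\pm$ is a sum of polylogarithmically many sinusoids, at lags polynomial in $1/\epsilon$. By Section 4, there are dilated CNNs $g^\pm$ of the stated size with $\|g^\pm-f_j^\pm\|_\infty\le\epsilon^2$.

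For $t\ge\tau_j$, condition on the path up to time $t-\tau_j$, and replace $g^\pm$ by $f_j^\pm$ for the last $\tau_j$ steps. This costs $O(\epsilon^2\sqrt{\tau_j}/\sigma)=o(1)$ in TV. By (L1),
$$\pm\,\mathrm E\cos2\pi X_t\ge m_j(1)-o(1)\ge0.8.$$

For part 2, note that $\|f_j^\pm\|_a\le\frac12+\sigma2^{a_1}w_0\le1$ and $\Phi(f_j^\pm)=\pm m_j(1)$. The two laws of the $n$ observations have $\mathrm{TV}\le w_j\sqrt n$. By the triangle inequality, the larger of the two risks is at least $0.9(1-w_j\sqrt n)$. Let $j\to\infty$. □
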